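# Existence and Non-Existence of Regularization Methods for Ill-Posed Hammerstein Type Equations with Monotone Nonlinear Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an equation $KF(x)=y$ in separable Hilbert spaces, with $K$ bounded, linear and injective and $F$ continuous and strictly monotone, can be regularized when both factors are ill-posed. Each factor alone can be regularized, but we show that the product may admit no convergent method at all. For compact $K$ we settle the question in two classes. If $F(u)=-\operatorname{div}(a(|\nabla u|)\nabla u/|\nabla u|)$ on periodic $H^1$ in dimension $d\ge2$, with $a$ concave, a convergent method exists if and only if $\liminf_{t\to\infty}ta'(t)/a(t)>0$. Thus one exists for the $p$-Laplacian with $1<p\le 2$, and none exists for the mean curvature operator, even on a small ball. For superposition operators on $L^2$ the criterion is an inequality of Jensen type. In both classes, whenever some method converges, so does an explicit method with one convex regularization step.

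**Mathematics Subject Classification:** 65J20, 47J06, 47H30, 35J62

**Keywords:** Hammerstein type equation, Monotone operator, Regularizability, Uniform ellipticity

## 1 Introduction

This paper concerns the existence of stable approximation methods for Hammerstein type equations. Let $X,Y$ be separable real Hilbert spaces and $K:X\to Y$ a bounded injective linear operator. Let $F:X\to X$ be continuous and strictly monotone, i.e.,
$$\langle F(x_1)-F(x_2),x_1-x_2\rangle>0,\qquad x_1\ne x_2 .$$
We seek the unique solution $\hat x$ of
$$KF(x)=y \tag{1}$$
from data $y^\delta$ satisfying
$$\|y-y^\delta\|\le\delta. \tag{2}$$

A *method* is any map $R:(0,\infty)\times Y\to X$. It may depend on $K$ and $F$, and need not be continuous or computable. It *converges at* $\hat x$ if
$$\sup\{\|R(\delta,y^\delta)-\hat x\|:\ \|y^\delta-KF(\hat x)\|\le\delta\}\to0\qquad(\delta\to0).$$
We call (1) *regularizable on* $S\subset X$ if one method converges at every point of $S$.

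Equation (1) splits into
$$Kz=y,\qquad F(x)=z. \tag{3}$$
Tikhonov's method regularizes the first equation and Lavrentiev's method the second (see [2, 15]).

In [8] and [6], this splitting was analysed when $F'$ is boundedly invertible, so that only the linear part is ill-posed. In [7], George and Kunhanandan took up the case where both parts are ill-posed and $F$ is monotone. They proposed that regularizing the linear part should make a second parameter unnecessary. Their error bound, however, requires an initial guess whose error already has the order being proved ([7], (42)). They also impose a range invariance condition on $F'$. Conditions of that type allow the equation to be rewritten with a locally well-posed nonlinear factor, as in Kaltenbacher [10]. The classical theory of Tikhonov regularization [5] assumes that $KF$ is weakly closed, which does not follow from monotonicity of $F$. Products of two linear operators are treated in [3].

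These results leave open whether the doubly ill-posed equation can be regularized at all. The difficulty is that the first step in (3) gives an approximation of $F(\hat x)$ without an error bound, while the second step needs such a bound. We prove the following for every compact injective $K$.

- Let $F(u)=-\operatorname{div}(a(|\nabla u|)\nabla u/|\nabla u|)$ on $H^1(\mathbb T^d)/\mathbb R$, with $d\ge2$ and $a$ concave. Then (1) is regularizable if and only if $F$ is uniformly elliptic for large gradients (Theorem 5.6).
- Let $F(x)=f\circ x$ on $L^2$, with $f$ of at most linear growth. Then (1) is regularizable if and only if $|f^{-1}|^2$ satisfies Jensen's inequality up to constants (Theorem 4.1).
- When these conditions hold, one convex regularization of the linear part, followed by exact inversion of $F$, converges at every point. No initial guess, source condition or second parameter is needed.
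- When they fail, (1) is not regularizable on any ball. No method converges even weakly on all of $X$, and no estimator is consistent on a ball under white noise.

In particular the mean curvature operator, which is Lipschitz continuous and strictly monotone, gives a uniquely solvable equation without any regularization method. So does a polynomial operator of degree three (Example 2.5).

Vinokurov [16] characterized regularizability by membership of the inverse map in the first Baire class. Non-regularizable linear equations exist in non-reflexive spaces [17, 14], but not in separable Hilbert spaces. We know of no earlier non-regularizable equation of the form (1) with monotone $F$, nor of an earlier criterion for either class above. Our proofs use a form of Vinokurov's theorem, the standard lamination of gradients, and the nonlinear Calderón–Zygmund technique of Iwaniec [9] and Acerbi and Mingione [1].

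Section 2 contains a general criterion and the obstruction derived from it. Section 3 introduces the convex method. Superposition operators are treated in Section 4 and quasilinear operators in Section 5. Section 6 lists the steps of the method.

## 2 Preparatory Results

The following assumption is in force throughout.

**Assumption 2.1** *$X$ and $Y$ are separable real Hilbert spaces, $K$ is bounded, linear and injective, and $F:X\to X$ is continuous and strictly monotone.*

We write $G=KF$, and $B_r(x)$ denotes an open ball.

### 2.1 A covering criterion

Fix a nonempty set $S\subset X$. For $U\subset S$ put
$$U^\sharp=\{x\in S:\ G(x)\in\overline{G(U)}\}.$$
Define the two-step approximations $x^\delta_\beta$, $\beta>0$, by
$$z^\delta=(K^*K+\delta I)^{-1}K^*y^\delta,\qquad F(x^\delta_\beta)+\beta x^\delta_\beta=z^\delta .$$
The equivalence of (a) and (b) below is a version of Vinokurov's theorem [16]. We prove it with the balancing idea of Pereverzev and Schock [13].

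**THEOREM 2.2** *The following are equivalent.*

(a) *Equation (1) is regularizable on $S$.*

(b) *For each $\varepsilon>0$, $S$ is a countable union of sets $U$ with $\operatorname{diam}U^\sharp\le\varepsilon$.*

(c) *For some rule $\beta=\beta(\delta,y^\delta)$, the method $x^\delta_\beta$ converges at every point of $S$.*

**Proof.** Assume (a), with method $R$. Cover $X$ by countably many open balls $V$ of diameter $\varepsilon$, and put
$$U_{N,V}=\{x\in S:\ R(1/n,y')\in V\text{ whenever }n\ge N,\ \|y'-G(x)\|\le1/n\}.$$
These sets cover $S$. If $x'\in U_{N,V}^\sharp$, then $G(x')$ is within $1/n$ of a point of $G(U_{N,V})$ for every $n$. Hence $R(1/n,G(x'))\in V$ for $n\ge N$. Convergence at $x'$ gives $x'\in\overline V$, which proves (b).

Assume (b). For $k\ge0$ let $U_{k,1},U_{k,2},\dots$ be nonempty sets as in (b) with $\varepsilon=2^{-k}$, and fix $c_{k,j}\in U_{k,j}$. Given data, put $c_k=c_{k,j}$, where $j$ is the least index with $\operatorname{dist}(y^\delta,G(U_{k,j}))\le\delta$.

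Fix $k$ and $\hat x\in S$. For small $\delta$ and all data satisfying (2), this index is the least $j$ with $\hat x\in U_{k,j}^\sharp$. Indeed, the finitely many earlier sets have images at positive distance from $y$. Then $\|c_k-\hat x\|\le2^{-k}$. Let
$$k_*=\max\{k\le1/\delta:\ \|c_k-c_i\|\le2^{1-i},\ i=0,\dots,k\}.$$
For fixed $l$ and small $\delta$ we have $k_*\ge l$, and so $\|c_{k_*}-\hat x\|\le3\cdot2^{-l}$. This proves (a).

Clearly (c) implies (a). For the converse, let $x_\beta=(F+\beta I)^{-1}F(\hat x)$. It is classical (see [2, 15]) that $x_\beta\to\hat x$ as $\beta\to0$, and that
$$\|x^\delta_\beta-x_\beta\|\le\|z^\delta-F(\hat x)\|/\beta.$$
Since $z^\delta\to F(\hat x)$ uniformly under (2), also $\inf_\beta\|x_\beta^\delta-\hat x\|\to0$ uniformly. Given a convergent method $R$, choose $\beta$ to minimize $\|x^\delta_\beta-R(\delta,y^\delta)\|$ up to $\delta$. The triangle inequality gives (c). ∎

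**REMARK 2.3** *By subdividing the sets in (b), we may assume that $F(U)$ is bounded. For compact $K$, the set $U^\sharp$ then consists of those $x\in S$ for which $F(x)$ lies in the weak closure of $F(U)$. Thus regularizability is the same for all compact injective $K$, whatever their degree of ill-posedness.*

### 2.2 An obstruction

The following property says that a large perturbation can be imitated by arbitrarily small ones.

**(N)** *For all $x\in X$ and $\varepsilon,\eta>0$ there are $x'\in X$ and a sequence $(x_j)$ such that*
$$\big|\|x'-x\|-\varepsilon\big|<\eta,\qquad \|x_j-x\|<\eta,\qquad F(x_j)\rightharpoonup F(x').$$

**THEOREM 2.4** *Let $K$ be compact and let $F$ satisfy (N). Then:*

(i) *Equation (1) is not regularizable on any ball.*

(ii) *No method satisfies $R(\delta_n,y^{\delta_n})\rightharpoonup\hat x$ for all $\hat x\in X$, all $\delta_n\to0$ and all data obeying (2).*

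(iii) *If one observes $G(\hat x)+n^{-1}\Xi$, with $\Xi$ Gaussian white noise on $Y$, no sequence of estimators converges in probability to $\hat x$ for all $\hat x$ in a ball.*

**Proof.** (i) Suppose that (b) holds for $S=B_{4\varepsilon}(x_0)$. By Baire's theorem, some $U$ with $\operatorname{diam}U^\sharp\le\varepsilon$ is dense in a ball $B_\eta(x)\subset B_\varepsilon(x_0)$ with $\eta<\varepsilon$. By continuity, $G(B_\eta(x))\subset\overline{G(U)}$.

Apply (N) with $2\varepsilon$ in place of $\varepsilon$. Then $x'\in S$, and $G(x_j)\to G(x')$ because $K$ is compact. So $x,x'\in U^\sharp$, although $\|x'-x\|>\varepsilon$. Thus (b) fails, and Theorem 2.2 gives (i).

(ii) For such a method, $X$ would be the union of the sets
$$U_N=\{x:\ \|R(1/n,y')\|\le N\text{ whenever }n\ge N,\ \|y'-G(x)\|\le1/n\},$$
because weakly convergent sequences are bounded. Take $S=X$. If $x'\in U_N^\sharp$, then $\|R(1/n,G(x'))\|\le N$ for $n\ge N$, and hence $\|x'\|\le N$. But some $U_N$ is dense in a ball, and then (N) shows that $U_N^\sharp$ is unbounded.

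(iii) Let $T_n$ be consistent on a ball $S$. The law $P_{n,y}$ of $y+n^{-1}\Xi$ is continuous in $y$ in total variation. So for each open ball $V$ the set
$$C_{N,V}=\{y:\ P_{n,y}(T_n\in V)\ge1/2\text{ for all }n\ge N\}$$
is closed (compare Le Cam and Schwartz [11]). The set $U=S\cap G^{-1}(C_{N,V})$ satisfies $U^\sharp=U\subset\overline V$. As $N$ varies and $V$ runs through a countable cover of $X$, these sets cover $S$. Thus (b) holds, contrary to (i). ∎

Smoothness of $F$ does not exclude (N).

**EXAMPLE 2.5** Let $Z$ be a Hilbert space with orthonormal basis $e,e_1,e_2,\dots$, and let $X=\ell^2(Z)$. Define $A_ke=e/k$ and $A_ke_j=e_j$. For $x=(x^k)_{k\ge1}$ put
$$F(x)^k=A_k\big(\|e+A_kx^k\|^2(e+A_kx^k)-e\big).$$
This is a continuous polynomial of degree three on $X$. It is strictly monotone, because $v\mapsto\|v\|^2v$ is strictly monotone and each $A_k$ is self-adjoint and injective.

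Given $x$ and $\varepsilon$, define $\rho>0$ by $1+\rho^2=(1+\varepsilon/k)^3$. Obtain $x'$ and $x_j$ by replacing the $k$th component of $x$ with $\varepsilon e$ and $\rho e_j$, respectively. Then
$$F(x_j)^k\rightharpoonup\rho^2e/k=F(x')^k,$$
and the other components agree. Both $\rho$ and $\|x^k\|$ tend to zero as $k\to\infty$, so (N) holds.

## 3 Regularization of the Linear Part

Both classes studied below have the following structure.

**Assumption 3.1** *$\Omega$ is a nonempty bounded open subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $D:X\to L^2(\Omega;\mathbb R^m)$ is a linear isometry. Moreover,*
$$F(x)=D^*(f\circ Dx),$$
*where $f:\mathbb R^m\to\mathbb R^m$ is continuous and strictly monotone, with $|f(\xi)|\le c(1+|\xi|)$.*

Such an $F$ is continuous and strictly monotone. Define $h(f(\xi))=|\xi|^2$, and $h=+\infty$ outside the range of $f$. Let $\bar h$ be the largest lower semicontinuous convex minorant of $h$, and put
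$$J(\sigma)=\int_\Omega\big(|\sigma|^2+\bar h(\sigma)\big).$$
We propose the method
$$\sigma^\delta=\operatorname{argmin}\{J(\sigma):\ \|KD^*\sigma-y^\delta\|\le\delta\},\qquad F(x^\delta)=D^*\sigma^\delta. \tag{4}$$

The first step is the usual residual method, with a penalty built from $f$. The functional $J$ is strictly convex, coercive and weakly lower semicontinuous on $L^2$. Also $f\circ D\hat x$ is feasible and has finite $J$. Hence $\sigma^\delta$ exists and is unique, and so does the minimizer $\sigma^\dagger$ of $J$ subject to $D^*\sigma=F(\hat x)$.

**LEMMA 3.2** *Let $\delta_n\to0$, and let $\sigma_n=\sigma^{\delta_n}$ for any data satisfying (2). Then $\sigma_n\to\sigma^\dagger$ in $L^2$ and $\bar h(\sigma_n)\to\bar h(\sigma^\dagger)$ in $L^1$.*

**Proof.** We have $J(\sigma_n)\le J(\sigma^\dagger)$. Since $K$ is injective, every weak cluster point $\sigma$ satisfies $D^*\sigma=F(\hat x)$, and so it equals $\sigma^\dagger$. Both summands of $J$ are weakly lower semicontinuous, so each converges to its value at $\sigma^\dagger$. This gives convergence in $L^2$.

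Along any almost everywhere convergent subsequence, $(\bar h(\sigma^\dagger)-\bar h(\sigma_n))^+\to0$ in $L^1$, by lower semicontinuity and dominated convergence. Since the integrals of $\bar h(\sigma_n)$ converge to that of $\bar h(\sigma^\dagger)$, the second claim follows. ∎

**LEMMA 3.3** *If $F(x_n)\to F(\hat x)$ and the functions $|Dx_n|^2$ are uniformly integrable, then $x_n\to\hat x$.*

**Proof.** The sequence $(x_n)$ is bounded, so
$$\int_\Omega(f(Dx_n)-f(D\hat x))\cdot(Dx_n-D\hat x)=\langle F(x_n)-F(\hat x),x_n-\hat x\rangle\to0 .$$
For $|\zeta-\xi|\ge r>0$, monotonicity along the segment gives
$$(f(\zeta)-f(\xi))\cdot(\zeta-\xi)\ge r\min_{|\nu|=1}(f(\xi+r\nu)-f(\xi))\cdot\nu>0 .$$
Thus every subsequence has a further subsequence along which $Dx_n\to D\hat x$ almost everywhere. Vitali's convergence theorem gives the claim. ∎

To prove that (4) converges, it therefore suffices to show that its second equation is solvable, and that uniform integrability passes from $\bar h(\sigma_n)$ to $|Dx^{\delta_n}|^2$.

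## 4 Superposition Operators

Let $X=L^2(\Omega;\mathbb R^m)$ and $D=I$ in Assumption 3.1. This includes the classical equation
$$\int_\Omega k(s,t)f(x(t))\,dt=y(s).$$
Consider the following condition.

**(J)** *There is $C>0$ such that, for all finite convex combinations,*
$$f(\xi)=\sum_i\lambda_if(\xi_i)\quad\Longrightarrow\quad|\xi|^2\le C\Big(1+\sum_i\lambda_i|\xi_i|^2\Big).$$

**THEOREM 4.1** *If (J) holds, then (4) is well defined and converges at every $\hat x\in X$. If (J) fails and $K$ is compact, then (i)–(iii) of Theorem 2.4 hold.*

**Proof.** Assume (J). By invariance of domain, the range of $f$ is open and $f^{-1}$ is continuous. Consider a segment joining two points of the range. Its intersection with the range is relatively open. It is also closed, because (J) bounds the preimages. Hence the range is convex.

It follows from (J) that $h/C-1$ lies below the convex envelope of $h$. The function $h$ has compact sublevel sets and so is lower semicontinuous. Therefore
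$$h\le C(1+\bar h).$$
Thus $x^\delta=f^{-1}\circ\sigma^\delta$ is defined almost everywhere, and $|x^\delta|^2\le C(1+\bar h(\sigma^\delta))$. Lemmas 3.2 and 3.3 give convergence.

Now let (J) fail, and fix $x,\varepsilon,\eta$. For every $M$ there is a convex combination with
$$f(\xi)=\sum_i\lambda_if(\xi_i),\qquad|\xi|^2\ge M\Big(1+\sum_i\lambda_i|\xi_i|^2\Big).$$
For large $M$ choose a cube $Q\subset\Omega$ with $|Q||\xi|^2=\varepsilon^2$, so that $|Q|\le\varepsilon^2/M$. Let $x'=x_j=x$ outside $Q$, and $x'=\xi$ on $Q$. Cut $Q$ into $j$ equal slabs, and cut each into parallel slabs in the proportions $\lambda_i$. Give $x_j$ the corresponding values $\xi_i$.

Then $F(x_j)\rightharpoonup F(x')$ and $\int_Q|x_j|^2\le\varepsilon^2/M$. Since $\int_Q|x|^2\to0$ as $M\to\infty$, (N) holds. ∎

**REMARK 4.2** *Let $m=1$. If $f$ is odd and concave on $[0,\infty)$, as are $\tanh$ and $\arctan$, then $h$ is convex and (J) holds. On the other hand, suppose that for large $k$ the function $f$ rises by $1$ on $[k!,k!+1]$ and by $o(1)$ between consecutive intervals of this form. Then (J) fails, as one sees from $\xi=k!$, $\xi_1=(k-1)!+1$ and $\xi_2=k!+1$.*

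## 5 Quasilinear Elliptic Operators

Let $d\ge2$, let $X=H^1(\mathbb T^d)/\mathbb R$ with norm $\|\nabla u\|_{L^2}$, and let $D=\nabla$. Let $a:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and concave, with $a(0)=0$. Put
$$f(\xi)=a(|\xi|)\frac{\xi}{|\xi|},\quad f(0)=0,\qquad\langle F(u),v\rangle=\int f(\nabla u)\cdot\nabla v.$$
Assumption 3.1 holds, and
$$(f(\xi)-f(\zeta))\cdot(\xi-\zeta)\ge(a(|\xi|)-a(|\zeta|))(|\xi|-|\zeta|). \tag{5}$$
Write $g=a^{-1}$. The relevant condition is the following.

**(U)** *There is $\Lambda>1$ with $a(\Lambda t)\ge2a(t)$ for all $t\ge1$.*

Let $a'$ be the right derivative, which is positive and nonincreasing. By concavity, (U) gives $ta'(t)\ge a(t)/(\Lambda-1)$ for $t\ge1$. Integration gives the converse, with another constant. So (U) is equivalent to
$$\liminf_{t\to\infty}\frac{ta'(t)}{a(t)}>0. \tag{6}$$
The quotient in (6) is the ratio of the smallest to the largest eigenvalue of $f'(\xi)$ at $|\xi|=t$. Thus (U) means uniform ellipticity for large gradients.

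### 5.1 Non-existence of a method

We shall build a function with a steep thin ramp and lower its flux on the ramp by subtracting a divergence-free field. This does not change the divergence. The lowered flux can then be produced by oscillations of much smaller norm. The first lemma selects the slopes.

**LEMMA 5.1** *Suppose that (U) fails, and let $k\ge14$ be an integer. There are $p\in(0,1/24]$ and $c_0>0$ with the following property. For every sufficiently large $M$ there are $c_0\le t_0<t_1\le t_2<t_3$ such that, with $A=a(t_3)$,*
$$a(t_2)=(1-p)A,\quad a(t_1)-a(t_0)\ge kpA,\quad t_3=Mt_2,\quad t_0t_3\ge\sqrt M\,t_1^2. \tag{7}$$

**Proof.** Choose an integer $l\ge1$ with $(3/2)^l\ge n:=1+2kl$, and put $p=1/(2n)$. Then $p\le1/24$ and $(1-p)^n\ge1/2$. Let $A_0=a(1)/2$, $c_0=g(A_0)$, and
$$\rho(A)=\frac{g(A)}{g((1-p)A)},\qquad A_0\le A<\sup a .$$
This continuous function is unbounded. For bounded $a$, it tends to infinity as $A\to\sup a$. For unbounded $a$, a bound on $\rho$ would give $g(2A)\le Cg(A)$ for $A\ge A_0$ by iteration, and hence (U).

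Let $M>\max_{[A_0,2A_0]}\rho$, and let $A$ be the first point with $\rho(A)=M$. Then $A>2A_0$ and $\rho\le M$ on $[A/2,A]$. For $0\le i\le n$ put
$$\tau_i=g((1-p)^iA)\ge c_0,\qquad\ell_i=\log(\tau_0/\tau_i).$$
We have $\ell_1=\log M$ and $\ell_n\le n\log M$. Hence some $i\in\{1,1+2k,\dots,n-2k\}$ satisfies $\ell_{i+2k}\le\frac32\ell_i$, since otherwise $\ell_n>(3/2)^l\ell_1\ge n\log M$.

Take $t_3=\tau_0$, $t_2=\tau_1$, $t_1=\tau_i$ and $t_0=\tau_{i+2k}$. The equalities in (7) are immediate. Moreover,
$$a(t_1)-a(t_0)=\sum_{j=i}^{i+2k-1}p(1-p)^jA\ge kpA,\qquad\frac{t_0t_3}{t_1^2}=e^{2\ell_i-\ell_{i+2k}}\ge e^{\ell_1/2}=\sqrt M .$$
∎

For $0<p<1/2$ put
$$\psi(t)=(1-p)a(t)-p\,a\Big(\frac{1-p}{p}\,t\Big).$$

**LEMMA 5.2** *Let $O\subset\mathbb R^d$ be bounded and open, and let $t>0$. Let $\sigma:O\to\mathbb R^d$ be measurable, with $|\sigma|\le\psi(t)$. Then there are Lipschitz functions $v_j$, vanishing outside $O$, such that $|\nabla v_j|\le t/p$ and $f(\nabla v_j)\rightharpoonup\sigma$ in $L^2(O)$.*

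**Proof.** First let $O$ be a cube and $\sigma=|\sigma|\nu$ a constant, with $|\nu|=1$. Choose $t'\in[0,t]$ with $\psi(t')=|\sigma|$. Let $\zeta\ge0$ be the $1$-periodic function with $\zeta(0)=0$, slope $t'$ on $(0,1-p)$ and slope $-t'(1-p)/p$ on $(1-p,1)$. Put
$$v_j(s)=\min\{j^{-1}\zeta(j\nu\cdot s),\ t\operatorname{dist}(s,\mathbb R^d\setminus O)\}.$$
In $O$, the minimum equals its first argument outside a set of measure $O(1/j)$. So $f(\nabla v_j)$ converges weakly to the period average $\psi(t')\nu=\sigma$.

A general $\sigma$ is an $L^2$ limit of step functions on finitely many disjoint cubes in $O$, obeying the same bound. Apply the construction on each cube and take a diagonal sequence. This is possible because the weak topology is metrizable on bounded subsets of $L^2(O)$. ∎

**THEOREM 5.3** *If (U) fails, then $F$ satisfies (N).*

**Proof.** Let $Q=(-3,3)^d$, and choose $\chi\in C_c^\infty(Q)$ equal to $1$ near $[-2,2]^d$. The field
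$$b=(\partial_2(s_2\chi),-\partial_1(s_2\chi),0,\dots,0)$$
is divergence-free and equals the first unit vector $e_1$ on $[-2,2]^d$. Put $b_0=\max|b|\ge1$. Apply Lemma 5.1 with a fixed $k\ge12b_0+2$ and large $M\ge1/p$. Since $t_2/p\le t_3$,
$$\psi(t_i)\ge a(t_i)-2pA,\qquad i=1,2. \tag{8}$$

Put $\lambda=t_0/4$, $T=t_3/2$ and $\phi(s)=\min\{1,(2-|s|_\infty)^+\}$. Define
$$u(s)=\phi(s)\min\{\lambda,Ts_1^+\},\qquad L=(0,\lambda/T)\times(-2,2)^{d-1}.$$
Outside $L$ we have $|\nabla u|\le\lambda$ almost everywhere. In $L$ we have $|\nabla u-\phi Te_1|\le\lambda$, and so $|\nabla u|\le t_3$. The part of $L$ where $\phi=1$ gives
$$\int|\nabla u|^2\ge T\lambda=\frac{t_0t_3}{8}\ge\frac{c_0^2\sqrt M}{8}. \tag{9}$$

Let $\gamma=12pA\le A/2$ and $\sigma=f(\nabla u)-\gamma b$. Where $|\nabla u|\le t_0$, (7) gives
$$|\sigma|\le a(t_0)+12b_0pA\le a(t_1)-2pA .$$
Almost every other point lies in $L$, and there $\xi=\nabla u$ satisfies
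$$\xi_1\ge\phi T-\lambda\ge|\xi|-2\lambda\ge|\xi|/2.$$
With $\alpha=a(|\xi|)\in[0,A]$, it follows that
$$|\sigma|^2\le\alpha^2-\gamma\alpha+\gamma^2\le A^2-\gamma A+\gamma^2\le(A-\gamma/4)^2 .$$
Here $A-\gamma/4=a(t_2)-2pA$. By (8) we conclude that $|\sigma|\le\psi(t_1)$ on $Q\setminus\overline L$ and $|\sigma|\le\psi(t_2)$ on $L$.

Apply Lemma 5.2 on these two open sets and add the results. We obtain Lipschitz functions $v_j$, vanishing outside $Q$, with
$$f(\nabla v_j)\rightharpoonup f(\nabla u)-\gamma b. \tag{10}$$
By (7) and (9), there is $C$ independent of $M$ and $j$ such that
$$\int|\nabla v_j|^2\le p^{-2}\Big(6^dt_1^2+4^{d-1}t_2^2\frac{t_0}{2t_3}\Big)\le\frac{C}{\sqrt M}\int|\nabla u|^2 . \tag{11}$$

Now fix $x,\varepsilon,\eta$. Choose $\tilde x$ with $\|\tilde x-x\|<\eta/2$ which is constant near $0\in\mathbb T^d$. To find it, approximate $x$ by a smooth function $x_s$, and subtract $x_s-x_s(0)$ times a cutoff of small radius. The gradient of this correction stays bounded as its support shrinks.

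Define $r$ by $r^d\int|\nabla u|^2=\varepsilon^2$. By (9), $r\to0$ as $M\to\infty$, so $\tilde x$ is constant on $rQ$ for large $M$. Put
$$x'=\tilde x+r\,u(\cdot/r),\qquad x_j=\tilde x+r\,v_j(\cdot/r).$$
Then $\|x'-\tilde x\|=\varepsilon$, and (11) gives $\|x_j-\tilde x\|<\eta/2$ for large $M$. By (10),
$$f(\nabla x_j)\rightharpoonup f(\nabla x')-\gamma b(\cdot/r).$$
The last term is orthogonal to all gradients, so $F(x_j)\rightharpoonup F(x')$. ∎

### 5.2 Convergence under uniform ellipticity

Assume (U). Then $a$ is unbounded and $h(\sigma)=g(|\sigma|)^2$ is convex, so $\bar h=h$. We use the following known interior estimate.

**LEMMA 5.4** *(Lieberman [12], Section 5; see also [4].) Let $\tilde a\in C^1[0,\infty)$ vanish only at $0$ and satisfy $0<\kappa\le t\tilde a'(t)/\tilde a(t)\le1$ and $\tilde a(t)>0$ for $t>0$. Put $\Phi(t)=\int_0^t\tilde a$. There is $C_0\ge1$, depending only on $d$ and $\tilde a$, with the following property. If $v$ has finite energy and minimizes $\int_B\Phi(|\nabla v|)$ for its boundary values on a ball $B$, then*
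$$\operatorname*{ess\,sup}_{\frac12B}\Phi(|\nabla v|)\le\frac{C_0}{|B|}\int_B\Phi(|\nabla v|).$$

The next lemma is a Calderón–Zygmund estimate for uniform integrability. Its covering argument follows [1].

**LEMMA 5.5** *Assume (U). If $\sigma\in L^2$ and $h(\sigma)\in L^1$, then $F(u)=D^*\sigma$ has a solution $u\in X$. If $h(\sigma)$ ranges over a uniformly integrable family, so does $|\nabla u|^2$.*

**Proof.** *Smoothing of $a$.* Let $a_1(t)=a(1)t$ for $t\le1$, and $a_1(t)=a(t)$ for $t\ge1$. This function is concave and Lipschitz on $\mathbb R$. By (U), $ta_1'(t)\ge2\kappa a_1(t)$ for $t>0$, with some $\kappa\in(0,1/2]$.

Let $\tilde a$ be the convolution of $a_1$ with an even mollifier supported in $[-1/2,1/2]$. Then $\tilde a$ is smooth and concave, equals $a(1)t$ on $[0,1/2]$, and satisfies $|\tilde a-a|\le c$ on $[0,\infty)$ for some $c>0$. For $t\ge1/2$,
$$\tilde a'(t)\ge a_1'(2t)\ge\kappa a_1(2t)/t\ge\kappa\tilde a(t)/t .$$
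So Lemma 5.4 applies to $\tilde a$.

Put $\Lambda=2^{1/\kappa}$ and $\tilde f(\xi)=\tilde a(|\xi|)\xi/|\xi|$. Then $\Phi(t)/t^2$ is bounded and nonincreasing, and
$$\tilde a(\Lambda t)\ge2\tilde a(t),\qquad\Phi(t)\le t\tilde a(t)\le2\Phi(t).$$
Separating the cases $t\ge\Lambda^jw$ and $t<\Lambda^jw$, with $j$ large, we obtain for each $\epsilon>0$
$$\tilde a(w)\,t\le\epsilon\Phi(t)+C_\epsilon\Phi(w),\qquad t,w\ge0. \tag{12}$$

*A solution of finite energy.* Put
$$w=\Lambda\big(g(|\sigma|)+\tilde a^{-1}(2c)\big),\qquad W=\Phi(w).$$
Then $|\sigma|+c\le\tilde a(w)$. The functions $w^2$ are uniformly integrable, so $\int W$ is bounded over the family.

Let $\mathcal V$ be the linear space of $u\in W^{1,1}(\mathbb T^d)$ with $\Phi(|\nabla u|)\in L^1$. It contains $H^1$. By (12), the convex integrand $\int_0^{|\xi|}a-\sigma\cdot\xi$ is at least $\frac12\Phi(|\xi|)-CW$. Also $\Phi$ grows at least like $t^{1+\kappa}$ at infinity. The direct method therefore gives a minimizer $u\in\mathcal V$.

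By dominated convergence, $\int(f(\nabla u)-\sigma)\cdot\nabla\varphi=0$ for all $\varphi\in\mathcal V$. With $\tilde\sigma=\sigma+\tilde f(\nabla u)-f(\nabla u)$, this reads
$$\int\tilde f(\nabla u)\cdot\nabla\varphi=\int\tilde\sigma\cdot\nabla\varphi,\qquad|\tilde\sigma|\le\tilde a(w). \tag{13}$$
Write $E=\Phi(|\nabla u|)$. Taking $\varphi=u$ and using (12) gives $\int E\le C\int W$.

*Level sets.* Fix $\epsilon>0$ and put $V=E+(C_\epsilon/\epsilon)W$. Let $\lambda_0$ be $\int V$ divided by the volume of a ball of radius $1/40$, and let $\lambda>\lambda_0$.

At almost every point of $\{V>\lambda\}$ there is a largest radius, at most $1/4$, for which the mean of $V$ over the centred ball equals $\lambda$. This radius is below $1/40$. Vitali's covering lemma gives disjoint balls $B_i$ such that the balls $5B_i$ cover almost all of $\{V>\lambda\}$, and
$$\int_{B_i}V=\lambda|B_i|,\qquad\int_{10B_i}V\le\lambda|10B_i| .$$

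Let $v$ minimize $\int_{10B_i}\Phi(|\nabla v|)$ with the boundary values of $u$. Its energy is at most that of $u$, so Lemma 5.4 gives $\Phi(|\nabla v|)\le C_0\lambda$ on $5B_i$. Test (13) and the Euler equation of $v$ with $u-v$. By (12),
$$\int_{10B_i}(\tilde f(\nabla u)-\tilde f(\nabla v))\cdot(\nabla u-\nabla v)\le2\epsilon\int_{10B_i}V\le2\cdot10^d\epsilon\lambda|B_i| .$$

Put $N=\Lambda^2C_0$. On $5B_i\cap\{E>N\lambda\}$ we have $|\nabla u|>\Lambda|\nabla v|$. By (5) for $\tilde f$, the integrand on the left is at least $E/4$ there, and it is nonnegative elsewhere. Also
$$\lambda|B_i|\le2\int_{B_i\cap\{V>\lambda/2\}}V.$$
Summation over $i$ yields
$$\int_{\{E>N\lambda\}}E\le16\cdot10^d\epsilon\int_{\{V>\lambda/2\}}V,\qquad\lambda>\lambda_0. \tag{14}$$

*Integration against a weight.* Let $\omega\ge0$ be continuous and nondecreasing, with $\omega(2\lambda)\le4\omega(\lambda)$. Integrating (14) against $d\omega(\lambda)$ over $(\lambda_0,\infty)$ gives
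$$\int E\,\omega(E/N)\le\omega(\lambda_0)\int E+16\cdot10^d\epsilon\int V\omega(2V).$$
By the doubling property,
$$\int E\,\omega(E)\le C_1\omega(\lambda_0)\int E+C_1\epsilon\int E\,\omega(E)+C_2(\epsilon)\int W\omega(W),$$
where $C_1$ depends only on $d$ and $N$, and $C_2(\epsilon)$ is independent of $\omega$.

Fix $\epsilon=1/(2C_1)$. For bounded $\omega$ the middle term is finite and can be absorbed. Applying this to $\min\{\omega,n\}$ and letting $n\to\infty$, we get in general
$$\int E\,\omega(E)\le C\Big(\omega(\lambda_0)\int W+\int W\omega(W)\Big). \tag{15}$$
The numbers $\lambda_0$ are bounded over the family.

Choose $R_0=0$ and $R_{j+1}\ge2R_j+1$ so that $\int_{\{w>R_j\}}w^2\le2^{-j}$ for all $j\ge1$ and all members of the family. Let $\theta$ be piecewise linear with $\theta(R_j)=j+1$. It is concave, increasing and unbounded, and $\int w^2\theta(w)$ is uniformly bounded. Define $\omega$ by
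$$\Phi(t)\,\omega(\Phi(t))=t^2\theta(t).$$
This weight extends continuously to $0$ and is nondecreasing. It satisfies $\omega(2\lambda)\le4\omega(\lambda)$, because $\Phi^{-1}(2\lambda)\le2\Phi^{-1}(\lambda)$ and $\theta(2t)\le2\theta(t)$.

Now (15) bounds $\int|\nabla u|^2\theta(|\nabla u|)$ uniformly, which proves uniform integrability. For a family with one member it shows that $u\in X$, and the Euler equation gives $F(u)=D^*\sigma$. ∎

We can now state the main result.

**THEOREM 5.6** *Let $d\ge2$, and let $a$ be continuous, strictly increasing and concave, with $a(0)=0$. Let $F(u)=-\operatorname{div}(a(|\nabla u|)\nabla u/|\nabla u|)$ on $X=H^1(\mathbb T^d)/\mathbb R$, and let $K$ be compact and injective. The following are equivalent.*

(a) *Equation (1) is regularizable on some ball.*

(b) *The method (4) is well defined and converges at every $\hat x\in X$.*

(c) $\liminf_{t\to\infty}ta'(t)/a(t)>0$.

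*If (c) fails, then (i)–(iii) of Theorem 2.4 hold. The implication from (c) to (b) does not need compactness of $K$.*

**Proof.** Condition (c) is equivalent to (U). If it holds, Lemmas 3.2, 5.5 and 3.3 give (b), which implies (a). If it fails, Theorems 5.3 and 2.4 give (i)–(iii), so (a) fails. ∎

**REMARK 5.7** *Condition (c) holds for $a(t)=t^{p-1}$, $1<p\le2$. It fails for the mean curvature operator, where $a(t)=t/\sqrt{1+t^2}$, and for $a(t)=\log(1+t)$. Except for $p=2$, all these operators have a discontinuous inverse. Indeed $a(t)/t\to0$, so $F(u_n)\to0$ for unit vectors $u_n$ whose gradients are supported on sets of measure tending to zero. Doubly ill-posed equations thus occur on both sides of the criterion.*

**REMARK 5.8** *The proof of Theorem 5.3 is local and does not use concavity. It applies on $H^1_0(\Omega)$ for every nonempty bounded open $\Omega\subset\mathbb R^d$, $d\ge2$, and to every continuous strictly increasing $a$ of at most linear growth with $a(0)=0$ that violates (U). Sufficiency of (U) has been proved here only for concave $a$ and periodic boundary conditions.*

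## 6 Implementation of the Method

Under (J) in the setting of Section 4, or (U) in the setting of Section 5, the method (4) consists of the following steps.

### Step I

- Form $\bar h$, the closed convex envelope of $|f^{-1}|^2$. In Section 5 it is $\bar h(\sigma)=(a^{-1}(|\sigma|))^2$.

### Step II

- Find $\sigma^\delta$ by minimizing $\int(|\sigma|^2+\bar h(\sigma))$ subject to $\|KD^*\sigma-y^\delta\|\le\delta$. This problem is strongly convex.

### Step III

- For a superposition operator, put $x^\delta=f^{-1}\circ\sigma^\delta$.
- For a quasilinear operator, solve $\operatorname{div}f(\nabla x^\delta)=\operatorname{div}\sigma^\delta$ by minimizing the convex functional in the proof of Lemma 5.5.

The convergence theorems concern exact solutions of these subproblems. No source condition is imposed and no rate is asserted. For compact injective $K$, Theorems 4.1 and 5.6 show that these steps regularize every equation of the two classes that can be regularized at all.
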